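# Alternate best responses in bilevel optimization: counterexamples and a short proof of corrected optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Ke and Ryan state Fritz John and KKT conditions for nonconvex bilevel programs that involve a single alternate best response of the follower. We show by polynomial examples that these theorems are false as stated, and we give a short proof of a corrected version. If the follower's objective has zero gradient and negative definite Hessian in the follower's variable at the solution, then Fritz John conditions hold with at most $n$ alternate best responses, where $n$ is the dimension of the leader's variable. The bound $n$ is sharp. If, in addition, the alternate best response is unique, the original Fritz John condition follows. KKT conditions follow under a constraint qualification. The proof uses the implicit function theorem, the mean value theorem and one separation argument.

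**Key Words:** Bilevel optimization, optimality conditions, alternate best response, counterexample

## 1 Introduction

Consider the bilevel program

$$\max_{x\in X,\;y}\ F(x,y)\quad\text{subject to}\quad y\in S(x),\quad G(x,y)\ge 0, \tag{BLPP}$$

in which $S(x)$ is the solution set of the follower's problem

$$\max_{y\in Y}\ f(x,y)\quad\text{subject to}\quad g(x,y)\ge 0. \tag{LLP}$$

The standing assumptions are those of Ke and Ryan [7]. The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact. The functions $F$, $G=(G_1,\dots,G_q)$ and $g=(g_1,\dots,g_p)$ are $C^1$, and $f$ is $C^2$. We fix an optimal solution $(x^*,y^*)$ with $x^*\in\operatorname{int}X$ and $S(x^*)\subseteq\operatorname{int}Y$. The points of
$$Z=S(x^*)\setminus\{y^*\}$$
are the *alternate best responses*.

When (LLP) is nonconvex, the follower's first-order conditions do not describe the leader's feasible set. Mirrlees [10] pointed this out and supplemented them with comparisons against the follower's other maximizers. Ye and Zhu derived optimality conditions under calmness assumptions, first from the value function of (LLP) [12] and then by combining it with the follower's KKT system [13]. Generic problems with $n=1$ are analyzed in [6, 9].

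The main results of [7], Theorems 3–5 there, assert that one alternate best response is enough, and that any one satisfying certain constraint qualifications will do. The argument is an asymptotic analysis of a max-min penalty function with ten penalty terms.

**These theorems cannot be proved at their stated strength, because all three are false.** Example 1 below has no constraints $G$ or $g$ and satisfies every hypothesis of Theorems 3 and 4 of [7]. Their conclusions fail for every choice of alternate best response. Example 2 refutes Theorem 5.

We therefore prove corrected statements. Our main hypothesis is

**(R)** $\nabla_yf(x^*,y^*)=0$ and $\nabla^2_{yy}f(x^*,y^*)$ is negative definite.

If no lower-level constraint is active at $y^*$, then $y^*$ is an unconstrained local maximizer, and (R) is equivalent to the nonsingularity assumption (Q8) of [7]. Under (R) we prove the following.

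- Fritz John conditions hold with at most $n$ alternate best responses (Theorem 1). KKT conditions hold under a constraint qualification (Theorem 2). Example 1 shows that the bound $n$ cannot be lowered.
- If the alternate best response is unique, Theorems 3 and 4 of [7] are true, even without their lower-level constraint qualification (Corollary 1).

Neither half of (R) can be dropped from the Fritz John statement (Examples 3 and 4). Theorem 3 gives a substitute for Theorem 5 of [7] under (R) and uniqueness. Theorem 4 gives modified conditions for a nondegenerate $y^*$ at which lower-level constraints have positive multipliers.

The ingredients have a history. Separating a compact set of gradients from the origin and applying Carathéodory's theorem is the method of John [4]. Once $y$ is eliminated by the implicit function theorem, (BLPP) is locally a generalized semi-infinite program. Theorem 1 is then essentially a case of the Fritz John theorem of Jongen, Rückmann and Stein [5], for which Stein [11] gave a short proof. For lower-level feasible sets independent of $x$, Bai, Yao, Ye and Zhang [1] use directions in which $y^*$ gains on every other best response, as our Lemma 2 does.

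We thus claim no novelty for conditions with several best responses. Our contribution consists of the counterexamples, the cases in which one response suffices, and a direct proof. That proof uses no result of the papers above. Under (R) it needs no penalty function, value function or lower-level multipliers. We make no claim about the moral hazard results of [8], which assume additional structure.

## 2 Deriving the optimality conditions

Derivatives written without arguments are evaluated at $(x^*,y^*)$. Let $H=\nabla^2_{yy}f$, and let $B$ be the $n\times m$ matrix with columns $\nabla_x(\partial f/\partial y_i)$. Let $h_1,\dots,h_k$ list the components of $G$ and $g$ that vanish at $(x^*,y^*)$. For $z\in S(x^*)$ put
$$A(z)=\{\ell: g_\ell(x^*,z)=0\},\qquad b(z)=\nabla_xf(x^*,y^*)-\nabla_xf(x^*,z).$$

Given $z^1,\dots,z^r\in Z$, where $r=0$ is allowed, consider the system

$$0=\mu_0\nabla_xF+\sum_{j=1}^k\lambda_j\nabla_xh_j+B\theta+\sum_{s=1}^r\Big(\beta_s\,b(z^s)-\sum_{\ell\in A(z^s)}\kappa_{s\ell}\nabla_xg_\ell(x^*,z^s)\Big), \tag{1a}$$

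$$0=\mu_0\nabla_yF+\sum_{j=1}^k\lambda_j\nabla_yh_j+H\theta+\sum_{s=1}^r\beta_s\nabla_yf, \tag{1b}$$

with $\mu_0,\lambda,\beta,\kappa\ge0$ and $\theta\in\mathbb R^m$. We say that $\mathrm{FJ}(z^1,\dots,z^r)$ holds if (1) has a nonzero solution. We say that $\mathrm{KKT}(z^1,\dots,z^r)$ holds if it has a solution with $\mu_0=1$. Complementary slackness is built in, since only active constraints appear.

### 2.1 The statements of Ke and Ryan

Fix $z^*\in Z$. In our notation the constraint qualifications of [7] are as follows, where (Q2)–(Q7) must hold for a common $d=(d_x,d_y)$.

- (Q1) Some $d_z$ satisfies $\nabla_yg_\ell(x^*,z^*)^\top d_z>0$ for all $\ell\in A(z^*)$.
- (Q2), (Q3) $\nabla h_j^\top d>0$ for $j=1,\dots,k$.
- (Q4) $\nabla_xg_\ell(x^*,z^*)^\top d_x<0$ for all $\ell\in A(z^*)$.
- (Q5) $B^\top d_x+Hd_y=0$.
- (Q6) $b(z^*)^\top d_x+\nabla_yf^\top d_y\ge0$, strictly if $k=0$ and $A(z^*)=\emptyset$.
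- (Q7) $\nabla_yf^\top d_y\ge0$.
- (Q8) $H$ is nonsingular.
- (Q9) $b(z^*)\ne0$.

In (Q6) we read the expression $\nabla f(x^*,z^*)$ of [7] as the gradient of $(x,y)\mapsto f(x,z^*)$, which is how it is used there. Whenever a counterexample below verifies (Q6), it has $d_y=0$, so this reading does not affect it.

The three claims are these.

- [7, Theorem 3]: (Q1) implies $\mathrm{FJ}(z^*)$.
- [7, Theorem 4]: (Q1)–(Q9) imply $\mathrm{KKT}(z^*)$.
- [7, Theorem 5]: if (Q1)–(Q8) hold, (Q9) fails, and the system [7, (37)] has no nonzero solution $\hat d$, then $\mathrm{KKT}(z^*)$ holds.

The last system includes the equations $B^\top\hat d_x+H\hat d_y=0$ and $\nabla G_j^\top\hat d=0$ for active $G_j$. Theorem 5 also asserts that (1b) alone is solvable with $\mu_0=1$. That part is true: take $\theta=-H^{-1}\nabla_yF$ and $\lambda=\beta=0$.

*Remark 1* The system in [7] also allows nonnegative multipliers for inactive components of $g$. Setting them to zero turns a solution of (1) into a solution of that system. In our counterexamples no component of $g$ is inactive at a best response, so the two systems are equivalent. Also, [7, Section 2.1] requires $z^*\ne y^*$. For $z^*=y^*$ the Fritz John system would hold at every such feasible point, optimal or not, by the follower's own Fritz John conditions.

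### 2.2 Two lemmas

The first lemma tracks the follower's local maximizer.

**Lemma 1** *Suppose (R) holds. There are an open neighborhood $N\subseteq X$ of $x^*$, an open ball $U\subseteq Y$ around $y^*$ and a $C^1$ map $\psi:N\to U$ with $\psi(x^*)=y^*$ such that*
$$f(x,z)<f(x,\psi(x))\quad\text{whenever } x\in N,\ z\in U\setminus\{\psi(x)\},\ g(x,z)\ge0. \tag{2}$$

*Proof* Choose $N$ and $U$ so that $\nabla^2_{yy}f$ is negative definite on $N\times U$. After shrinking $N$, the implicit function theorem gives $\psi$ with $\nabla_yf(x,\psi(x))=0$. A stationary point of a strictly concave function on $U$ is its unique maximizer. □

By (2) at $x=x^*$, we have $Z=S(x^*)\setminus U$, so $Z$ is compact. For a $C^1$ function $h$, write $Dh$ for the gradient of $x\mapsto h(x,\psi(x))$ at $x^*$. Since $\psi'(x^*)=-H^{-1}B^\top$,
$$Dh=\nabla_xh-BH^{-1}\nabla_yh,\qquad\text{and in particular}\qquad Df=\nabla_xf. \tag{3}$$

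The second lemma is the heart of the proof. If the leader gains by moving along $\psi$, the follower must prefer to jump away from $\psi$. In suitable directions, such a jump would already have been profitable at $x^*$.

**Lemma 2** *Suppose (R) holds. No $u\in\mathbb R^n$ has both of the following properties.*

*(a) $DF^\top u>0$, and $Dh_j^\top u>0$ for all $j$.*

*(b) For each $z\in Z$ there is $e\in\mathbb R^m$ such that*
$$\nabla f(x^*,z)^\top(u,e)<Df^\top u\quad\text{and}\quad\nabla g_\ell(x^*,z)^\top(u,e)<0\ \text{ for all }\ell\in A(z).$$

*Proof* Suppose $u$ has both, and put $x_t=x^*+tu$. By (a) and continuity, for small $t>0$ the point $(x_t,\psi(x_t))$ satisfies $G\ge0$, $g\ge0$ and $F>F(x^*,y^*)$. Optimality of $(x^*,y^*)$ forces $\psi(x_t)\notin S(x_t)$. Define
$$g_0(x,y)=f(x,y)-f(x,\psi(x)).$$
Then there is $z_t\in Y$ with $g(x_t,z_t)\ge0$ and $g_0(x_t,z_t)>0$. By (2), $z_t\notin U$. Along some sequence $t\downarrow0$ we have $z_t\to z\in Y\setminus U$. In the limit $g(x^*,z)\ge0$ and $f(x^*,z)\ge f(x^*,y^*)$, so $z\in Z$.

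Take $e$ from (b), and let $\ell\in\{0\}\cup A(z)$. The derivative of $g_\ell$ in direction $(u,e)$ is negative at $(x^*,z)$, and hence on a ball around that point. For small $t$ in our sequence, the mean value theorem gives
$$g_\ell(x^*,z_t-te)>g_\ell(x^*+tu,z_t)\ge0.$$
For the remaining $\ell$, we have $g_\ell(x^*,z_t-te)>0$ by continuity. Also $z_t-te\in Y$, because $z\in\operatorname{int}Y$. So $z_t-te$ is feasible for the follower at $x^*$, and the inequality for $\ell=0$ says that it is strictly better than $y^*$. This contradicts $y^*\in S(x^*)$. □

### 2.3 Optimality conditions

For $z\in Z$ let
$$K(z)=\{b(z)\}\cup\{-\nabla_xg_\ell(x^*,z):\ell\in A(z)\}.$$

**Theorem 1 (Fritz John condition)** *Suppose (R) holds. Then $\mathrm{FJ}(z^1,\dots,z^r)$ holds for some $r\le n$ and some $z^1,\dots,z^r\in Z$.*

*Proof* *Step 1: separation.* Let
$$K=\{DF,Dh_1,\dots,Dh_k\}\cup\bigcup_{z\in Z}K(z)\subset\mathbb R^n.$$
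The set $K$ is compact, because $Z$ and the sets $\{z\in Z:g_\ell(x^*,z)=0\}$ are compact and the gradients are continuous. If $0\notin\operatorname{conv}K$, some $u$ satisfies $v^\top u>0$ for all $v\in K$. As $Df=\nabla_xf$, this contradicts Lemma 2 with $e=0$. Hence there is a relation
$$\alpha_0DF+\sum_{i=1}^{M}\alpha_iv_i=0,\qquad v_i\in K,\quad\alpha\ge0,\quad\alpha\ne0. \tag{4}$$

*Step 2: counting.* This is Carathéodory's argument with one vector prescribed. Choose (4) with $M$ minimal, and suppose $M>n$. Then $DF,v_1,\dots,v_M$ are affinely dependent, so $\gamma_0DF+\sum_{i\ge1}\gamma_iv_i=0$ for some $\gamma\ne0$ whose entries sum to zero. We may assume $\gamma_0\ge0$, and then $\gamma_i<0$ for some $i\ge1$. Replace $\alpha$ by $\alpha+\tau\gamma$, with the largest $\tau\ge0$ that preserves nonnegativity. This keeps the sum of the coefficients and removes some $v_i$, contrary to minimality. So $M\le n$, and (4) involves at most $n$ points of $Z$.

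*Step 3: the multiplier $\theta$.* Collect the coefficients in (4) as $\mu_0,\lambda_j,\beta_s,\kappa_{s\ell}$, according to the vectors they multiply. They are nonnegative and not all zero. Set
$$\theta=-H^{-1}\Big(\mu_0\nabla_yF+\sum_j\lambda_j\nabla_yh_j\Big).$$
Then (1b) holds because $\nabla_yf=0$. By (3), equation (1a) is (4). □

**Theorem 2 (KKT condition)** *Suppose that (R) holds, that one vector $d$ satisfies (Q2)–(Q6) for every $z^*\in Z$, and that $0\notin\operatorname{conv}\{b(z):z\in Z\}$. Then $\mathrm{KKT}(z^1,\dots,z^r)$ holds for some $r\le n$ and some $z^1,\dots,z^r\in Z$.*

*Proof* Take the multipliers of Theorem 1 and suppose $\mu_0=0$. Form the inner product of (1) with $d$. The $\theta$ term vanishes by (Q5), and the $\beta$ terms are nonnegative by (Q6). So (Q2)–(Q4) give $\lambda=0$ and $\kappa=0$. Now (1b) gives $\theta=0$. Then (1a) reads $\sum_s\beta_sb(z^s)=0$, which forces $\beta=0$. All multipliers vanish, a contradiction. Hence $\mu_0>0$, and we divide by it. □

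We can now say when one response suffices. Call $z^*\in Z$ *representative* if every vector in $\bigcup_{z\in Z}K(z)$ is a positive multiple of a point of $\operatorname{conv}K(z^*)$. A unique alternate best response is always representative.

**Corollary 1** *Suppose (R) holds.*

*(a) If $z^*$ is representative, then $\mathrm{FJ}(z^*)$ holds. If (Q2)–(Q6) and (Q9) also hold, then so does $\mathrm{KKT}(z^*)$.*

*(b) If $n=1$ and $Z\ne\emptyset$, then $\mathrm{FJ}(z^*)$ holds for some $z^*\in Z$.*

*Proof* For (a), rewrite each vector of (4) that comes from a set $K(z)$ in terms of $K(z^*)$. The coefficients remain nonnegative and not all zero, so Step 3 gives $\mathrm{FJ}(z^*)$. The proof of Theorem 2, applied to these multipliers, gives $\mathrm{KKT}(z^*)$. Part (b) is Theorem 1 with $n=1$. □

*Remark 2* Part (a) has a converse when $p=q=0$ and $b$ does not vanish on $Z$. Assume (R), and suppose $\mathrm{FJ}(z^*)$ holds for every objective $F$ for which $(x^*,y^*)$ is optimal. For $z\in Z$, one such objective is $F(x,y)=f(x,z)-f(x,y)$, since it is nonpositive on the feasible set and zero at $(x^*,y^*)$. System (1) then gives $\theta=0$ and $\mu_0b(z)=\beta_1b(z^*)$, where both coefficients must be positive. So $z^*$ is representative.

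The next result is a substitute for [7, Theorem 5].

**Theorem 3** *Suppose (R) holds, $Z=\{z^*\}$, $b(z^*)=0$ and $\nabla_yf(x^*,z^*)\ne0$. If (Q2)–(Q5) hold, then $\mathrm{KKT}(z^*)$ holds with $\beta=0$.*

*Proof* Let $K'$ consist of $DF$, the $Dh_j$, and the vectors $-\nabla_xg_\ell(x^*,z^*)$ for $\ell\in A(z^*)$. Suppose $v^\top u>0$ for all $v\in K'$. Take $e=-\varepsilon\nabla_yf(x^*,z^*)$ with $\varepsilon>0$. Since $b(z^*)=0$,
$$\nabla f(x^*,z^*)^\top(u,e)=Df^\top u-\varepsilon\|\nabla_yf(x^*,z^*)\|^2<Df^\top u.$$
For small $\varepsilon$ the other inequalities of Lemma 2 hold too, which is impossible. So $0\in\operatorname{conv}K'$, and Step 3 gives a solution of (1) with $\beta=0$ and $(\mu_0,\lambda,\kappa)\ne0$. If $\mu_0=0$, the inner product with $d$ gives $\lambda=0$ and $\kappa=0$, a contradiction. □

When $\nabla_yf\ne0$, system (1) itself has to change, as Example 3 shows. The follower's Lagrangian replaces $f$ in the second derivatives, and some multipliers lose their sign.

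**Theorem 4** *In place of (R), suppose there are $I\subseteq A(y^*)$ and numbers $\nu_\ell>0$, $\ell\in I$, with the following properties.*

*(i) The functions $g_\ell$, $\ell\in I$, are $C^2$, and their gradients $\nabla_yg_\ell$ are linearly independent.*

*(ii) The function $L=f+\sum_{\ell\in I}\nu_\ell g_\ell$ satisfies $\nabla_yL=0$, and $\nabla^2_{yy}L$ is negative definite on $T=\{w:\nabla_yg_\ell^\top w=0\text{ for all }\ell\in I\}$.*

*Modify (1) by forming $B$ and $H$ from $L$, removing the $g_\ell$ with $\ell\in I$ from the list $h_1,\dots,h_k$, and adding $\sum_{\ell\in I}\eta_\ell\nabla_xg_\ell$ to (1a) and $\sum_{\ell\in I}\eta_\ell\nabla_yg_\ell$ to (1b). Then, for some $r\le n$ and $z^1,\dots,z^r\in Z$, the modified system has a solution with $\theta\in T$, $\eta\in\mathbb R^I$, and $(\mu_0,\lambda,\beta,\kappa)$ nonnegative and nonzero.*

Only the construction and the derivative of $\psi$ change. The proof is in Appendix A.

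## 3 Examples

All four examples have polynomial data and satisfy the standing assumptions.

### 3.1 Comparison with Theorems 3 and 4 of Ke and Ryan [7]

*Example 1* Let $n\ge2$, $m=1$, $p=q=0$, $X=[-1,1]^n$ and $Y=[-1,n+1]$. Put
$$f(x,y)=y^2\Big(\sum_{i=1}^nx_iy^{i-1}-\prod_{j=1}^n(y-j)^2\Big),$$
$$F(x,y)=\sum_{j=1}^n\big(f(x,j)-f(x,y)\big)-\|x\|^2-y^2.$$

We have $S(0)=\{0,1,\dots,n\}$. If $y\in S(x)$, each difference $f(x,j)-f(x,y)$ is nonpositive. So $(x^*,y^*)=(0,0)$, where $F=0$, is the unique optimal solution, and $Z=\{1,\dots,n\}$. At this point
$$\nabla f=0,\qquad B=0,\qquad H=-2(n!)^2,\qquad b(j)=-j^2(1,j,\dots,j^{n-1})^\top,$$
$$\nabla_xF=-\sum_{j=1}^nb(j),\qquad\nabla_yF=0.$$

Every $z^*=j$ satisfies (Q1)–(Q9). Conditions (Q1)–(Q4) are vacuous, and (Q8) and (Q9) are clear. For (Q5)–(Q7) take $d_x=(-1,0,\dots,0)$ and $d_y=0$, so that $b(j)^\top d_x=j^2>0$.

With all $n$ alternate best responses included, system (1) reads
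$$\sum_{j=1}^n(\beta_j-\mu_0)\,b(j)=0,\qquad H\theta=0.$$
The $b(j)$ are nonzero multiples of the columns of a Vandermonde matrix, so they are linearly independent. Thus $\theta=0$ and $\beta_1=\dots=\beta_n=\mu_0$. Omitting any one response sets its $\beta_j$ to zero, and then every multiplier vanishes.

So Theorems 3 and 4 of [7] fail for every $z^*\in Z$, and the bound $n$ in our Theorems 1 and 2 is attained. For $n=2$ the obstruction is that $\nabla_xF=(5,9)^\top$ is parallel to neither $b(1)=-(1,1)^\top$ nor $b(2)=-(4,8)^\top$.

*Remark 3* One invalid step in [7] is Case 2 of Appendix A.3, on which Theorem 1 of that paper depends. There the inner minimum of the penalty function is attained at two distinct points, and its differentiability is inferred from a continuous selection of minimizers. But perturbing $(x,y)$ can break the tie in either direction. No such selection need exist, and the minimum can have a kink.

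The examples in [7] do not reveal the failure. At the points considered in Examples 1–3 there, $p=0$ and all the $b(z)$ are negative multiples of the first coordinate vector. So every alternate best response is representative. Example 4 there falls under our Theorem 3.

### 3.2 Comparison with Theorem 5 of Ke and Ryan [7]

*Example 2* Let $n=m=q=1$, $p=0$, $X=[-\frac12,\frac12]$ and $Y=[-2,2]$. Put
$$F(x,y)=x-y,\qquad G(x,y)=x,\qquad f(x,y)=y^2\big(x^2-(y-1)^2\big).$$

We have $S(0)=\{0,1\}$. If $x>0$ and $y\in S(x)$, then $f(x,y)\ge f(x,1)>0$. This gives $|y-1|<x\le\frac12$, and so $F(x,y)<0$. Hence $(0,0)$ is optimal, with $z^*=1$.

Here $\nabla f=0$, $B=0$, $H=-2$ and $b(1)=0$. Conditions (Q1)–(Q8) hold with $d=(1,0)$, where (Q6) need not be strict because $G$ is active. Condition (Q9) fails. The equations $\nabla G^\top\hat d=0$ and $B^\top\hat d_x+H\hat d_y=0$ force $\hat d=0$.

All hypotheses of [7, Theorem 5] therefore hold. Yet (1a) with $\mu_0=1$ reads $0=1+\lambda_1$, which is impossible. The example also shows that our Theorem 3 needs the assumption $\nabla_yf(x^*,z^*)\ne0$.

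### 3.3 The role of condition (R)

In the last two examples the alternate best response is unique, and exactly one half of (R) fails.

*Example 3* Let $n=m=p=1$, $q=0$, $X=[-1,1]$ and $Y=[-2,2]$. Put
$$g(x,y)=1-(y-x)^2,\qquad f(x,y)=4y^2-y^4+x(3y-y^3),$$
$$F(x,y)=f(x,x+1)-f(x,y).$$

The follower can always choose $x+1$, so $F\le0$ on the feasible set. Since $S(0)=\{-1,1\}$, the point $(0,1)$ is optimal, with $z^*=-1$. The constraint is active at both responses, and
$$\nabla F=(4,-4)^\top,\qquad\nabla g=(2,-2)^\top,\qquad\nabla g(0,-1)=(-2,2)^\top,$$
$$\nabla_yf=4,\qquad B=0,\qquad H=-4,\qquad b(-1)=4.$$

Conditions (Q1)–(Q9) hold with $d=(1,0)$. Equation (1a) reads $0=4\mu_0+2\lambda_1+4\beta_1+2\kappa_{11}$, so these four multipliers vanish. Then (1b) gives $\theta=0$. Thus $\mathrm{FJ}(z^*)$ fails, and Theorems 3 and 4 of [7] are false even for $n=1$. Our Theorem 4 applies with $\nu_1=2$. Its system is solved by $\mu_0=1$ and $\eta_1=-2$, with all other multipliers zero.

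*Example 4* Let $n=3$, $m=1$, $p=q=0$, $X=[-1,1]^3$ and $Y=[-2,2]$. Put
$$f(x,y)=x_1y+x_2y^2+x_3y^3-y^4(y-1)^2,\qquad F=\frac{\partial^2f}{\partial y^2}.$$

Since $f(x,\pm2)\le14-16<0=f(x,0)$, every best response is interior. Hence $F\le0$ on the feasible set. As $S(0)=\{0,1\}$ and $F(0,0)=0$, the origin is optimal, with $z^*=1$. Here $\nabla_yf=0$ but $H=0$. The vectors
$$\nabla_xF=(0,2,0)^\top,\qquad B=(1,0,0)^\top,\qquad b(1)=-(1,1,1)^\top$$
are linearly independent. So (1a) has only the zero solution, and $\mathrm{FJ}(z^*)$ fails.

## A Appendix: Proof of Theorem 4

The construction of $\psi$ is the classical sensitivity argument [3], and we verify (2) with the exponential Lagrangian (see [2]). Here $B$ and $H$ are formed from $L$. Let $E_x$ and $E_y$ be the matrices with columns $\nabla_xg_\ell$ and $\nabla_yg_\ell$, $\ell\in I$.

*The map $\psi$.* The symmetric matrix
$$J=\begin{pmatrix}H&E_y\\E_y^\top&0\end{pmatrix}$$
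is nonsingular. Indeed, $J(w,\eta)=0$ gives $w\in T$ and $w^\top Hw=0$. So $w=0$ by (ii), and then $\eta=0$ by (i). The implicit function theorem yields $C^1$ maps $\psi(x)$ and $\nu(x)>0$ near $x^*$, equal to $y^*$ and $\nu$ at $x^*$, such that
$$\nabla_yf(x,\psi(x))+\sum_{\ell\in I}\nu_\ell(x)\nabla_yg_\ell(x,\psi(x))=0,\qquad g_\ell(x,\psi(x))=0\quad(\ell\in I). \tag{5}$$

*Property (2).* For $c>0$ set
$$P(x,y)=f(x,y)+\frac1c\sum_{\ell\in I}\nu_\ell(x)\big(1-\exp(-c\,g_\ell(x,y))\big).$$
Its Hessian in $y$ at $(x^*,y^*)$ is $H-c\sum_{\ell\in I}\nu_\ell\nabla_yg_\ell\nabla_yg_\ell^\top$. This is negative definite for large $c$. Otherwise there would be $c_i\to\infty$ and unit vectors $w_i\to w$ with
$$w_i^\top Hw_i\ge c_i\sum_{\ell\in I}\nu_\ell(\nabla_yg_\ell^\top w_i)^2.$$
That would give $w\in T$ and $w^\top Hw\ge0$, contrary to (ii).

Fix such a $c$. Choose $N$ and $U$ as in Lemma 1, so that $\psi(N)\subseteq U$ and $P(x,\cdot)$ is strictly concave on $U$ for $x\in N$. By (5), $\psi(x)$ is a stationary point of $P(x,\cdot)$. For $z\in U\setminus\{\psi(x)\}$ with $g(x,z)\ge0$, it follows that
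$$f(x,z)\le P(x,z)<P(x,\psi(x))=f(x,\psi(x)).$$
This is (2), and again $Z=S(x^*)\setminus U$ is compact.

*The multipliers.* Define $D$ using this $\psi$. The constraints $g_\ell$, $\ell\in I$, hold identically along $\psi$. The proof of Lemma 2 used (R) only through the conclusion of Lemma 1, so it applies to the shortened list $h_1,\dots,h_k$. Steps 1 and 2 of Theorem 1 then apply with $Df-\nabla_xf(x^*,z)$ in place of $b(z)$. They give $r\le n$ and nonnegative $(\mu_0,\lambda,\beta,\kappa)\ne0$ such that
$$D\Phi=\sum_{s=1}^r\Big(\beta_s\nabla_xf(x^*,z^s)+\sum_{\ell\in A(z^s)}\kappa_{s\ell}\nabla_xg_\ell(x^*,z^s)\Big), \tag{6}$$
where $\Phi=\mu_0F+\sum_j\lambda_jh_j+\sum_s\beta_sf$.

Solve $J(\theta,\eta)=(-\nabla_y\Phi,0)$. The first block of this equation is the modified (1b), and the second says that $\theta\in T$. Differentiating (5) at $x^*$ and transposing gives
$$\begin{pmatrix}\psi'(x^*)^\top&\nu'(x^*)^\top\end{pmatrix}J=-\begin{pmatrix}B&E_x\end{pmatrix}.$$
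Applying both sides to $(\theta,\eta)$ yields $\psi'(x^*)^\top\nabla_y\Phi=B\theta+E_x\eta$. Hence $D\Phi=\nabla_x\Phi+B\theta+E_x\eta$, and (6) is the modified (1a). □
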